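# How Many Tasks Can a Gaussian World Policy Retain? Tight Limits for PAC-Bayes Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifelong reinforcement learning algorithm EPICG of Zhang et al. (2025) stores its experience in a *world policy*, a Gaussian distribution over the parameters of a Gibbs policy. Adaptation is charged in KL divergence. We determine the smallest worst-case charge for returning to any of $L$ tasks, optimized over all features, means and covariances, in every dimension. With $S\ge L$ states, effective horizon $H$ and accuracy $\varepsilon$, it is $\Theta(L\ln\ln(16\nu))$, where $\nu=\min\{S/L,H/\varepsilon,2^L\}$. For large $S$ and $H$ it is $\frac12L\ln L+O(L)$. Even a fixed advantage over random guessing costs $\Omega(L)$. Log-concave world policies reduce the cost to about $\sqrt L$ and no further, while independent Cauchy coordinates achieve the optimal $\Theta(\ln L)$.

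## 1 INTRODUCTION

A lifelong reinforcement learning (RL) agent should adapt quickly to its current task without losing what it knows about earlier ones. Zhang et al. (2025) pursue both goals through PAC-Bayes theory. Their agent maintains a distribution over policies and updates it on the $N$ tasks in memory, paying for its KL divergence from an evolving prior. Their abstract algorithm, EPIC, evolves the prior by mixing distributions. The practical version, EPICG, averages means and standard deviations, so its prior remains a single Gaussian.

A uniform mixture of $L$ stored policies can return to any of them at KL cost $\ln L$. One might hope that a Gaussian can do nearly as well once the features are learned. This leads to two questions:

1. How small can the cost be made by the best features and the best Gaussian?
2. How much can be gained from another family of distributions?

Our lower bounds allow the features and the prior to depend on all the tasks. They therefore apply to every rule for evolving the prior, after any amount of experience.

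**Our Contributions.**

- We determine the Gaussian cost up to constant factors for all $S\ge L$, $H\ge1$ and $\varepsilon\le1/3$. For large $S$ and $H$ we also find the leading constant.
- We determine the log-concave cost within a factor $O(\sqrt{\ln S})$ when $S$ and $H/\varepsilon$ are at least $100L$.
- We show that minimizing a PAC-Bayes bound can require $\Omega(L)$ tasks in memory with Gaussian priors, whereas $O(\ln L)$ suffice with a Cauchy prior.

## 2 RELATED WORKS

**Lifelong Learning:** Pentina and Lampert (2014) and Amit and Meir (2018) learn Gaussian priors from tasks, and Zhang et al. (2025) do so in RL. For a fixed representation, a single shared center is known to suit clustered tasks poorly (Denevi et al., 2020). We quantify the loss that remains after the representation is also optimized.

**Limits of Priors and Features:** Livni and Moran (2020) limit all PAC-Bayes priors on thresholds. Giordano et al. (2022) show that all mean-zero Gaussian process priors are polynomially suboptimal for certain regression problems. Bernstein et al. (2021) use Gaussian orthant probabilities as PAC-Bayes complexities. Closest to us are the dimension and margin lower bounds of Ben-David et al. (2002) and Kamath et al. (2020), which hold for every feature map. The dimension complexity and squared margin complexity of $L$ functions never exceed $L$, whereas our cost can be superlinear. We know of no earlier determination of it.

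**Techniques:** Counting sign patterns follows Alon et al. (1985). Lemma 3 uses one Gaussian observation, as in stochastic localization (Eldan, 2013). Theorem 3 adapts the argument of Karasev et al. (2015) for solid angles of simplices, which combines a covering by polar cones, credited there to Kallus, with Santaló's inequality. Our use of Šidák's inequality follows Gluskin (1989). Heavy-tailed priors for sparse aggregation appear in Dalalyan and Tsybakov (2008).

## 3 PRELIMINARIES

### 3.1 Tasks and Policies

A task is a finite Markov decision process with rewards in $[0,1]$ and discount factor $1-1/H$, where $H\ge1$. We divide returns by $H$, so the return $J_i(\pi)$ in task $i$ lies in $[0,1]$. Its maximum is $J_i^*$.

An *$(L,S,H)$-family* consists of $L$ tasks with common actions and states. There are at most $S$ states, apart from one absorbing state with zero reward. Throughout, $2\le L\le S$ and $0<\varepsilon\le1/3$. The letters $c,C$ denote positive absolute constants.

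As in EPICG, features $\psi_{s,a}\in\mathbb R^D$ define the Gibbs policies
$$\pi_\theta(a\mid s)\propto\exp\langle\theta,\psi_{s,a}\rangle .$$

### 3.2 Retention Cost

A world policy is a distribution $Q$ of $\theta$. Its *retention cost* for task $i$ is
$$\kappa_i=-\ln Q\{\theta:J_i(\pi_\theta)\ge J_i^*-\varepsilon\}.$$
This is the least $\mathbb D_{KL}(P\|Q)$ among posteriors $P$ supported on $\varepsilon$-optimal parameters. Also, $e^{\kappa_i}$ is the expected number of draws from $Q$ needed to find such a parameter.

For a class $\mathcal Q$ of distributions, define
$$\kappa_{\mathcal Q}=\sup_{(L,S,H)\text{-families}}\ \ \inf_{D,\ \psi,\ Q\in\mathcal Q}\ \ \max_i\kappa_i .$$

## 4 METHODS AND RESULTS

### 4.1 Gaussian World Policies

**Theorem 1 (Gaussian Retention Cost).** *Let $\nu=\min\{S/L,H/\varepsilon,2^L\}$. Then*
$$cL\ln\ln(16\nu)\le\kappa_{\rm Gauss}\le\tfrac12L\ln\ln(16\nu)+CL .$$

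A linear cost persists on average over tasks, even for posteriors that are far from optimal.

**Theorem 2 (Cost of Any Fixed Advantage).** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. For all $L\ge1/c_\delta$ and all $H$, some $(L,L,H)$-family with $J_i^*=1$ satisfies*
$$\frac1L\sum_i\mathbb E_{\theta\sim P_i}J_i(\pi_\theta)\ge\frac12+\delta\quad\Longrightarrow\quad\frac1L\sum_i\mathbb D_{KL}(P_i\|Q)\ge c_\delta L$$
*for all features, all Gaussian $Q$ and all posteriors $P_1,\dots,P_L$.*

**Theorem 3 (Leading Constant).** *If $S\ge2^L$ and $H/\varepsilon\ge2^{L+2}$, then*
$$\Big|\kappa_{\rm Gauss}-\frac L2\ln\frac Le\Big|\le\frac L2\ln\frac\pi2+C\ln L .$$

The proofs are in Appendix A.

**Remarks.** (1) The lower bounds use two actions and permit full covariance matrices and non-Gaussian posteriors. The upper bounds use the identity covariance and permit any number of actions. (2) When $H=1$, the value $1/2$ in Theorem 2 is the return of random guessing. (3) With a budget of $M$ draws per task, a Gaussian world policy retains only $O(\ln M)$ tasks in the worst case.

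### 4.2 Other World Policies

**Theorem 4 (Heavier Tails).**

*(a) For log-concave distributions, $\kappa_{\rm lc}\le12\sqrt{L\ln(2S)}+2$. If $\min\{S,H/\varepsilon\}\ge100L$, then $\kappa_{\rm lc}\ge c\sqrt L$.*

*(b) For independent standard Cauchy coordinates, $\kappa_{\rm Cauchy}\le2\ln L+3$. Every class has $\kappa_{\mathcal Q}\ge\ln L$.*

The proof is in Appendices A.1 and A.5. All our upper bounds use the same features, so the gains come from the tails of the prior alone.

### 4.3 Memory Size

Suppose that the task distribution changes between batches. Batch $l$ consists of $N$ copies of task $i_l$, drawn uniformly from a family, independently of the past. Before seeing it, the agent chooses features and a prior $Q_l$ by any rule. It then forms the PAC-Bayes objective in Equation (1) of Zhang et al.,
$$U_l(P)=-\mathbb E_{\theta\sim P}J_{i_l}(\pi_\theta)+\sqrt{\frac{\mathbb D_{KL}(P\|Q_l)+\Lambda}{2N}},$$
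with a confidence term $0\le\Lambda\le N$.

**Corollary 5 (Required Memory).**

*(a) Take the family of Theorem 2, Gaussian priors and $N<c_\delta L/8$. Any update $P_l$ with $U_l(P_l)\le U_l(Q_l)$ has expected return at most $1/2+\delta$ on its own batch, for every $l$.*

*(b) For any family, a minimizer of $U_l$ has return at least $J_{i_l}^*-\varepsilon-\sqrt{(\kappa_{i_l}+\Lambda)/(2N)}$.*

*Proof.* In (a), the square root in $U_l(P_l)$ is at most $1+\sqrt{1/2}$, so $\mathbb D_{KL}(P_l\|Q_l)\le8N$. Condition on the past and the agent's randomness, and apply Theorem 2 to the $L$ possible updates. For (b), compare with $Q_l$ conditioned on the $\varepsilon$-optimal parameters. ∎

At fixed horizon, accuracy and confidence, this update therefore needs memory $\Theta(L)$ with the best Gaussian priors, and $O(\ln L)$ with a Cauchy prior.

## 5 CONCLUSION AND FUTURE WORKS

For Gibbs policies, no improvement to the prior update, posterior inference or features of EPICG can make its worst-case retention cost sublinear while the prior stays Gaussian. Heavier tails give an exponential improvement.

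The lower bounds require logits that are affine in the random parameters. They cover a random last layer on any deterministic network. They do not cover random hidden layers, which Zhang et al. also allow. We have not optimized the absolute constants, and the factor $\sqrt{\ln S}$ in Theorem 4(a) remains open.

# Supplementary Material

## A Detailed Proofs

We write $\mathsf G$ for standard Gaussian measure. Facts B1–B4 are stated in Appendix B.

### A.1 Proofs of the Upper Bounds

Fix deterministic optimal policies $\pi_1,\dots,\pi_L$. Take $D=L$ and
$$\psi_{s,a}=\tau\,\big(\mathbf 1\{\pi_j(s)=a\}\big)_{j\le L}.$$
Fix a task $i$, and let $d_i$ be the normalized discounted occupancy of $\pi_i$ in it. The performance difference lemma (Kakade and Langford, 2002) gives
$$J_i^*-J_i(\pi)\le H\sum_sd_i(s)\big(1-\pi(\pi_i(s)\mid s)\big).$$
Here and below the absorbing state is omitted.

Call $\theta$ *successful* if $\pi_i(s)$ has the strictly largest logit outside a set of states of $d_i$-mass at most $\varepsilon/(2H)$. A successful $\theta$ is $\varepsilon$-optimal for all large $\tau$. By Fatou's lemma, it suffices to bound the probability of success from below.

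Put $Z_{s,a}=\sum_{j\ne i:\,\pi_j(s)=a}\theta_j$. Given $t>0$, call $s$ *calm* if $|Z_{s,a}|<t/2$ for all $a$. If $\theta_i\ge t$, then $\pi_i(s)$ has the strictly largest logit at every calm state.

Suppose that the $\theta_j$, $j\ne i$, are independent and symmetric. Suppose also that $\mathbb Ee^{\lambda\theta_j}\le e^{u/(2L)}$ for some $u\ge1$ and $\lambda=6u/t$. Markov's inequality for $\cosh(\lambda Z_{s,a})-1$, together with superadditivity of $e^x-1$, yields
$$\sum_a\Pr(|Z_{s,a}|\ge t/2)\le\frac{e^{u/2}-1}{\cosh(3u)-1}\le e^{-u}.\tag{1}$$

**Theorem 1.** Take $u=\ln(16\nu)$ and $t=6\sqrt L$. First let $\theta_j\sim\mathcal N(0,1/u)$ for $j\neq i$, so that (1) holds.

- If $\nu=H/\varepsilon$, the non-calm states have expected mass at most $\varepsilon/(16H)$. Their mass is at most $\varepsilon/(2H)$ with probability at least $7/8$.
- If $\nu=S/L$, Fact B2(a) makes all states calm with probability at least $(1-e^{-u})^S\ge e^{-L/8}$.
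- If $\nu=2^L$, then $u\ge L/2$ and $\mathbb E\sum_{j\ne i}|\theta_j|\le\sqrt{2L}<t/4$. All states are calm with probability at least $1/2$.

The standard normal density is at least $u^{-1/2}$ times the $\mathcal N(0,1/u)$ density. Moreover, $\mathsf G(\theta_i\ge t)\ge e^{-CL}$. Thus success has $\mathsf G$-probability at least $u^{-L/2}e^{-(C+1)L}$.

**Theorem 3.** Put $d=L-1$. The event $\theta_i>\sqrt d\ge\sum_{j\ne i}|\theta_j|$ implies success. The $\ell_1$-ball of radius $\sqrt d$ in $\mathbb R^d$ has volume $(2\sqrt d)^d/d!$, and the mean of $|x|^2$ over it is at most $2$. By Jensen's inequality and Stirling's formula, the event has $\mathsf G$-probability at least
$$\frac{ce^{-d/2}}{\sqrt d}\cdot\frac{(2\sqrt d)^d}{e\,(2\pi)^{d/2}\,d!}\ge\frac{c'}d\Big(\frac{2e}{\pi d}\Big)^{d/2}.$$

**Theorem 4.** For (a), use independent coordinates with density $e^{-|x|}/2$. They satisfy $\mathbb Ee^{\lambda\theta_j}\le e^{2\lambda^2}$ for $|\lambda|\le1/2$. Take $u=\ln(2S)$ and $t=12\sqrt{uL}$. All states are calm with probability at least $1/2$. This follows from (1) if $u\le L$, and from Markov's inequality for $\sum_j|\theta_j|$ otherwise. So success has probability at least $e^{-t}/4$.

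For (b), success follows if $\theta_i\ge L^2$ and $|\theta_j|\le L$ for all $j\ne i$. This has probability at least $(1-2/\pi)/(4L^2)$. ∎

### A.2 The Hard Families

A matrix $X\in\{\pm1\}^{L\times m}$ defines $L$ tasks with states $1,\dots,m$, a uniform initial state and actions $\pm1$. In state $j$ of task $i$, action $X_{ij}$ pays $1$ and leads to a uniformly random state. The other action pays $0$ and leads to the absorbing state.

Let $f_j(\theta)=\langle\theta,\psi_{j,+1}-\psi_{j,-1}\rangle$. Summing a geometric series gives
$$J_i(\pi_\theta)=\frac{\alpha_i}{\alpha_i+H(1-\alpha_i)}\le\alpha_i,\qquad\alpha_i=\frac12+\frac1{2m}\sum_jX_{ij}\tanh\frac{f_j(\theta)}2.\tag{2}$$
Call $j$ a *mistake* if $X_{ij}f_j(\theta)\le0$. Each mistake contributes at least $1/(2m)$ to $1-\alpha_i$, while $J_i\ge1-\varepsilon$ implies $1-\alpha_i\le3\varepsilon/(2H)$. Hence
$$\text{an $\varepsilon$-optimal parameter makes at most }3m\varepsilon/H\text{ mistakes.}\tag{3}$$

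After an affine change of variables on the affine hull of its support, a log-concave $Q$ is isotropic, meaning that it has mean zero and identity covariance. A Gaussian $Q$ becomes $\mathsf G$. We use these coordinates from now on and write $f_j(\theta)=b_j+\langle\psi_j,\theta\rangle$.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $\beta\in(0,1/3)$ such that the following holds for all large $L$ and all integers $1\le n\le2^{\beta L}$. Some $X\in\{\pm1\}^{L\times nL}$ satisfies*
$$\sum_{i\le L,\ j\in\mathcal J}X_{ij}\operatorname{sgn}Z_{ij}\le\eta L^2$$
*for every set $\mathcal J$ of $L$ columns and every real matrix $Z$ of rank at most $\beta L$.*

*Proof.* The $L^2$ entries of $Z$ are quadratic polynomials in $2\lfloor\beta L\rfloor L$ variables. By Fact B1 they have at most $(8e/\beta)^{2\beta L^2}$ sign patterns. There are at most $(en)^L\le e^{L+\beta L^2}$ sets $\mathcal J$. For uniformly random $X$, each pattern and set violate the claim with probability at most $e^{-\eta^2L^2/2}$, by Hoeffding's inequality. A union bound succeeds when $\beta$ is small and $L$ is large. ∎

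### A.3 Proof of Theorem 2

Apply Lemma 1 with $\eta=\delta/3$ and $n=1$, and put $r=\lfloor\beta L/3\rfloor\ge1$. Let $k$ be the average KL divergence. It suffices to derive a contradiction from $k<\eta^4r$. With $\zeta(x)=\tanh(x/2)$, the hypothesis and (2) give
$$\frac1{L^2}\sum_{i,j}X_{ij}\,\mathbb E_{P_i}\zeta(f_j)\ge2\delta.\tag{4}$$

**Step 1: Removing small logits.** Let $\bar P$ be the average of the $P_i$. By convexity, $\mathbb D_{KL}(\bar P\|\mathsf G)\le k$. Start with the subspace $W_0=\{0\}$. Adjoin $\psi_j$ to it as long as some $j$ satisfies
$$v_j:=\operatorname{dist}(\psi_j,W_0)>0\quad\text{and}\quad\bar P(|f_j|\le\eta v_j)\ge2\eta .$$
Under $\mathsf G$, given the projection on the current $W_0$, the logit $f_j$ is normal with standard deviation $v_j$. So the displayed event has conditional $\mathsf G$-probability at most $\eta$. By the chain rule and Pinsker's inequality, each addition raises the KL divergence between the projected measures by at least $2\eta^2$. The process therefore stops with $\dim W_0\le r$. From now on, $v_j$ denotes the final distance.

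If $v_j>0$, obtain $\zeta_j$ from $\zeta$ by linear interpolation on $[-\eta v_j,\eta v_j]$. This function is odd and increasing. It is $(\eta v_j)^{-1}$-Lipschitz, because $\zeta'(x)\le\zeta(x)/x\le1/x$ for $x>0$. If $v_j=0$, put $\zeta_j=\zeta$. By the stopping rule, replacing $\zeta$ by $\zeta_j$ changes the left side of (4) by at most $2\eta$.

**Step 2: Concentration.** Write the component of $\psi_j$ orthogonal to $W_0$ as $v_je_j$, where $|e_j|=1$, or $e_j=0$ if $v_j=0$. The matrix $\sum_je_je_j^\top$ has at most $r$ eigenvalues above $L/r$. Adjoin their eigenvectors to $W_0$ to obtain $W$, with $\dim W\le2r$.

Put $F_i=\frac1L\sum_jX_{ij}\zeta_j(f_j)$. For $x\perp W$,
$$|F_i(\theta+x)-F_i(\theta)|\le\frac1{\eta L}\sum_j|\langle e_j,x\rangle|\le\frac{|x|}{\eta\sqrt r}.$$
Let $w$ be the projection of $\theta$ on $W$, and put $\bar F_i(w)=\mathbb E_{\mathsf G}[F_i\mid w]$. Fact B2(b), applied conditionally on $w$, gives $\mathbb E_{\mathsf G}e^{\lambda(F_i-\bar F_i)}\le e^{\lambda^2/(2\eta^2r)}$. The Donsker–Varadhan inequality then yields
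$$\frac1L\sum_i\mathbb E_{P_i}(F_i-\bar F_i)\le\sqrt{\frac{2k}{\eta^2r}}\le\sqrt2\,\eta .$$

**Step 3: Low rank.** Let $\xi_j$ have distribution function $(1+\zeta_j)/2$, so that $\zeta_j(x)=\mathbb E\operatorname{sgn}(x+\xi_j)$. Let $g$ be an independent standard Gaussian in $W^\perp$. For any $w_1,\dots,w_L\in W$,
$$\frac1L\sum_i\bar F_i(w_i)=\mathbb E\,\frac1{L^2}\sum_{i,j}X_{ij}\operatorname{sgn}\big(\langle\psi_j,w_i\rangle+f_j(g)+\xi_j\big)\le\eta,$$
because the matrix inside the sign has rank at most $2r+1\le\beta L$.

The three steps bound the left side of (4) by $(3+\sqrt2)\eta<2\delta$, a contradiction. ∎

### A.4 Polyhedra of Large Measure

Let $X$ and $\beta$ come from Lemma 1 with $\eta=1/2$ and $20\le n\le2^{\beta L}$. Put $r=\lfloor\beta L/4\rfloor\ge1$. For sets $\Delta_i$ of at most $L/n$ columns, define
$$C_i=\{\theta:X_{ij}f_j(\theta)>0\text{ for all }j\notin\Delta_i\}.$$
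Let $m_i$ be the mean of $Q$ conditioned on $C_i$. We first find a polyhedron with many constraints that have small slack at its mean and are spread over many directions.

**Lemma 2.** *Suppose that $Q(C_i)\ge e^{-k}$ and $|m_i|\le\mu$ for all $i$, where $\mu>0$. Suppose that all $r$-dimensional marginals of $Q$ have density at most $B^r$. Put*
$$\rho=\sqrt{r/20}\,/\mu,\qquad R=Be^{1+k/r}.$$
*Then there are an index $i$ and affine functions $(Y_j)_{j\in T}$ with gradients $\varphi_j$, where $|T|\ge nL/20$, such that:*

*(a) $Y_j>0$ on $C_i$, and $Y_j(m_i)\le1$.*

*(b) Every subspace of dimension at most $2r$ is within distance $\rho$ of fewer than $L$ of the $\varphi_j$.*

*(c) Some subspace $W$ of dimension below $r$ is within distance $R$ of every $\varphi_j$.*

*In particular, $R>\rho$.*

*Proof.* Discard the columns that belong to more than $L/20$ of the $\Delta_i$. There are at most $20L/n\le L$ of these. In a remaining column, the numbers $y_{ij}=X_{ij}f_j(m_i)$ with $j\notin\Delta_i$ are positive. Rescale $f_j$ so that the $\lceil L/10\rceil$-th smallest of them equals $1$. This leaves every $C_i$ unchanged.

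By averaging, some row $i$ has $j\notin\Delta_i$ and $y_{ij}\le1$ in at least $(n-1)L/10\ge nL/20$ remaining columns. Let $T$ consist of these columns and put $Y_j=X_{ij}f_j$. This gives (a).

Suppose (b) fails. Then $L$ remaining columns have $\psi_j=\psi_j'+e_j$, where $|e_j|\le\rho$ and the $\psi'_j$ span at most $2r$ dimensions. On these columns and all $L$ rows, form the matrix $E_{\ell j}=\langle m_\ell,e_j\rangle$. Its nuclear norm is at most $\mu\rho L$, which bounds the product of the Frobenius norms of its two factors. Deleting its $r$ largest singular values leaves a matrix $E'$ with
$$\|E'\|_F^2\le(\mu\rho L)^2/r=L^2/20 .$$
The matrix $Z_{\ell j}=f_j(m_\ell)-E'_{\ell j}$ has rank at most $3r+1\le\beta L$. Its sign equals $X_{\ell j}$ unless $j\in\Delta_\ell$, or $0<y_{\ell j}<1$ with $j\notin\Delta_\ell$, or $|E'_{\ell j}|\ge1$. These exceptions number at most $(\frac1{20}+\frac1{10}+\frac1{20})L^2$. The sum in Lemma 1 is then at least $0.6L^2$, a contradiction.

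For (c), successively select gradients at distance greater than $R$ from the span of those already selected. Suppose that $r$ can be selected. Their Gram determinant exceeds $R^{2r}$, so the corresponding vector $(Y_{j_1},\dots,Y_{j_r})$ has $Q$-density strictly below $(B/R)^r$. Jensen's inequality and (a) give
$$e^{-k-r}\le\mathbb E_Q\Big[\mathbf 1_{C_i}\,e^{-\sum_\ell Y_{j_\ell}}\Big]<(B/R)^r\int_{\mathbb R_+^r}e^{-\sum_\ell y_\ell}\,dy=e^{-k-r}.$$
This is impossible, so the selection stops earlier and (c) holds. Since $|T|\ge L$, (b) and (c) imply $R>\rho$. ∎

In the Gaussian case we can say more. After a noisy observation of $\theta$, property (b) will force almost every $Y_j$ to keep some variance. Positivity will force each $Y_j$ to lose it with a probability that depends only on $k/r$.

**Lemma 3.** *If $k\ge L$ and $\mathsf G(C_i)\ge e^{-k}$ for all $i$, then $\ln(n/84)\le e^{26k/r}$.*

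*Proof.* Put $u=k/r\ge1$. By Fact B2(c), Lemma 2 applies with $B=1$ and $\mu=\sqrt{2k}$. Thus $\rho^2=1/(40u)$ and $R=e^{1+u}$. Take $i$, $T$ and $W$ from that lemma.

Draw $\theta$ from $\mathsf G$ conditioned on $C_i$, and write $\theta=w+v$ with $w\in W$ and $v\in W^\perp$. Observe $w$ and $h=v+g$, where $g$ is an independent standard Gaussian in $W^\perp$. Given $(w,h)$, the density of $v$ is proportional to
$$\mathbf 1_{C_i}(w+v)\exp\big(-|v|^2+\langle h,v\rangle\big).\tag{5}$$
This is $\mathcal N(h/2,I/2)$ conditioned on an event, whose probability we call $q(w,h)$. Define
$$\lambda_0=\tfrac12e^{-1-4u},\qquad\omega=\lambda_0\rho^2,\qquad A_j=\{(w,h):\operatorname{Var}(Y_j\mid w,h)<\omega\}.$$

**Step 1: Some $A_j$ is unlikely.** The law of $(w,h)$ has density $q/\mathsf G(C_i)$ relative to its law when $\theta\sim\mathsf G$. Hence $\Pr(q\le e^{-2k})\le e^{-k}$.

When $q>e^{-2k}$, the law (5) has KL divergence $\ln(1/q)<2k$ from $\mathcal N(h/2,I/2)$. In Fact B2(c), each covariance eigenvalue below $\lambda_0$ contributes more than $2u$. There are thus fewer than $r$ of them.

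Let $U$ be spanned by $W$ and the corresponding eigenvectors. Then $\dim U\le2r$, and
$$\operatorname{Var}(Y_j\mid w,h)\ge\lambda_0\operatorname{dist}(\varphi_j,U)^2 .$$
By (b), fewer than $L$ of the events $A_j$ occur. Averaging over $T$ and using $n\le e^L\le e^k$, we find a $j$ with
$$\Pr(A_j)\le L/|T|+e^{-k}\le21/n.\tag{6}$$

**Step 2: No $A_j$ is very unlikely.** Let $\varphi$ be the projection of $\varphi_j$ on $W^\perp$, so $|\varphi|\le R$. Define $\bar Y(w,h)=\mathbb E[Y_j\mid w,h]$ for every $h$ through (5). By (a), $\bar Y\ge0$ and $\mathbb E\bar Y\le1$. Differentiating under the integral gives
$$\frac d{dt}\bar Y(w,h+t\varphi)=\operatorname{Var}(Y_j\mid w,h+t\varphi).$$
Consequently,
$$\omega\int_0^{2/\omega}\mathbf 1\{(w,h-t\varphi)\notin A_j\}\,dt\le\bar Y(w,h).$$
Taking expectations, we find $t\in[0,2/\omega]$ with $\Pr((w,h-t\varphi)\in A_j)\ge1/2$.

The likelihood ratio of $g-t\varphi$ with respect to $g$ has second moment $e^{t^2|\varphi|^2}$. Since $g$ is independent of $\theta$, the Cauchy–Schwarz inequality gives $1/4\le\Pr(A_j)\,e^{4R^2/\omega^2}$. Combining this with (6),
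$$\ln(n/84)\le4R^2/\omega^2=25600\,u^2e^{4+10u}\le e^{26u}.\qquad∎$$

### A.5 Proofs of the Lower Bounds in Theorems 4 and 1

**Theorem 4(b).** Take one state and $L$ actions, with task $i$ rewarding only action $i$. The sets of $\varepsilon$-optimal parameters are disjoint, so one of them has probability at most $1/L$. This bound also covers bounded $L$ in the next two proofs, after decreasing $c$.

**Theorem 4(a).** Use the matrix of Section A.4 with $n=20$, and let $k=\max_i\kappa_i$, which we may assume finite. By (3), $\varepsilon$-optimal parameters make no mistakes. Thus $Q(C_i)\ge e^{-k}$ with $\Delta_i=\emptyset$. By Fact B3, $B$ can be taken to be an absolute constant, and
$$|m_i|\le\int_0^\infty\min\{1,e^{1+k-t}\}\,dt=k+2 .$$
Lemma 2 gives $Be^{1+k/r}(k+2)>\sqrt{r/20}$. So either $k>r$ or $k+2>\sqrt{r/20}/(Be^2)$. For large $L$, both imply $k\ge c\sqrt L$.

**Theorem 1.** Let $\nu_0$ be a sufficiently large absolute constant. If $\nu<\nu_0$, apply Theorem 2 with $\delta=1/6$, taking $P_i$ to be $Q$ conditioned on the $\varepsilon$-optimal parameters. This gives $\max_i\kappa_i\ge cL$, which suffices.

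If $\nu\ge\nu_0$, then $L\ge\log_2\nu_0$ is large. Use the matrix of Section A.4 with $n=\lfloor\nu^\beta\rfloor$. We have $nL\le S$, $n\le2^{\beta L}$ and $n^2\le H/(3\varepsilon)$. By (3), an $\varepsilon$-optimal parameter makes at most $L/n$ mistakes.

The number of possible sets of mistakes is at most $(en^2)^{L/n}\le e^L$. For each $i$, some such set $\Delta_i$ therefore satisfies $\mathsf G(C_i)\ge e^{-\kappa_i-L}$. Lemma 3 with $k=L+\max_i\kappa_i$ yields
$$\max_i\kappa_i\ge\frac r{26}\ln\ln\frac n{84}-L\ge cL\ln\ln(16\nu).\qquad∎$$

### A.6 Proof of the Lower Bound in Theorem 3

Let the columns of $X$ be all $2^L$ sign vectors. By (3), the $\varepsilon$-optimal parameters for task $i$ lie in the open convex set $C_i=\{\theta:X_{ij}f_j(\theta)>0\text{ for all }j\}$. Put $d=L-1$. It suffices to prove
$$\min_i\mathsf G(C_i)\le2Ld\Big(\frac{\pi e}{2d}\Big)^{d/2},\tag{7}$$
and we may assume that every $C_i$ is nonempty.

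Any points $x_i\in C_i$ are affinely independent. Indeed, suppose that $\sum a_ix_i=0$ and $\sum a_i=0$ with $a\ne0$. A column $j$ that agrees with the signs of $a$ would give $0=\sum_ia_if_j(x_i)>0$.

**Step 1: Reduction to dimension $d$.** The conditional means $m_i\in C_i$ have affine hull $w_0+V$, where $\dim V=d$ and $w_0\perp V$. For $w\perp V$, let $q_i(w)$ be the standard Gaussian measure of $\{v\in V:w+v\in C_i\}$ in $V$. This function is log-concave by Fact B3.

Under $\mathsf G$ conditioned on $C_i$, the projection $w$ of $\theta$ on $V^\perp$ has mean $w_0$ and density $q_i/\mathsf G(C_i)$ relative to the Gaussian. Nonnegativity of KL divergence and Jensen's inequality give
$$\ln\mathsf G(C_i)\le\mathbb E\ln q_i(w)\le\ln q_i(w_0).$$
We may therefore replace the $C_i$ by their slices at $w_0$ and work in $\mathbb R^d$. Let $m_i$ now denote the conditional means of the slices.

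**Step 2: A large polar set.** Define
$$K=\{y:|\langle y,m_i\rangle|\le\sqrt d\,|m_i|\text{ for all }i\}.$$
Normalize the nonzero $m_i$ to unit length, and choose $d$ of them with the largest absolute determinant. This determinant lies in $(0,1]$, so their constraints define a parallelepiped of volume at least $(2\sqrt d)^d$.

By Cramer's rule, the remaining vector is a combination of the chosen ones with coefficients in $[-1,1]$. Its inner product with a uniform point of the parallelepiped is symmetric, log-concave and bounded by $d\sqrt d$. The remaining constraint thus holds with probability at least $1/d$, and $\operatorname{vol}K\ge(2\sqrt d)^d/d$.

By affine independence, every hyperplane $y^\perp$ misses some $C_i$. Since $K$ is symmetric, there is an $i$ for which
$$K_i=\{y\in K:\langle y,x\rangle\le0\text{ for all }x\in C_i\}$$
has volume at least $(2\sqrt d)^d/(2Ld)$.

**Step 3: Santaló's inequality.** For this $i$, put
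$$F(x)=\mathbf 1_{C_i}(m_i+x)\,e^{-|m_i+x|^2/2},\qquad F^*(m_i+y)=e^{-d/2}\,\mathbf 1_{K_i}(y).$$
The function $F$ has barycenter zero. Where both functions are positive, $\langle x,y\rangle\le-\langle m_i,y\rangle\le\sqrt d\,|m_i|$. Hence
$$\ln F(x)+\ln F^*(m_i+y)+\langle x,m_i+y\rangle\le-\tfrac12|x|^2-\tfrac12\big(|m_i|-\sqrt d\big)^2\le0 .$$
Fact B4 gives $(2\pi)^{d/2}\,\mathsf G(C_i)\,e^{-d/2}\operatorname{vol}K_i\le(2\pi)^d$, which implies (7). ∎

## B Auxiliary Theorems and Lemmas

**Fact B1 (Warren's bound; see Alon, 1995).** A list of $m$ real polynomials of degree at most $p$ in $\ell\le m$ variables has at most $(8epm/\ell)^\ell$ sign patterns in $\{-1,0,1\}^m$.

**Fact B2 (Standard Gaussian inequalities).**

(a) *Šidák's inequality.* Centered jointly Gaussian variables satisfy $\Pr(|Z_j|<t\text{ for all }j)\ge\prod_j\Pr(|Z_j|<t)$.

(b) *Concentration.* If $F$ is $a$-Lipschitz, then $\mathbb E_{\mathsf G}e^{\lambda(F-\mathbb E_{\mathsf G}F)}\le e^{\lambda^2a^2/2}$.

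(c) *Maximum entropy.* If $P$ has mean $m$ and covariance eigenvalues $\lambda_j$, then
$$\mathbb D_{KL}\big(P\,\|\,\mathcal N(x,\sigma^2I)\big)\ge\frac{|m-x|^2}{2\sigma^2}+\frac12\sum_j\Big(\frac{\lambda_j}{\sigma^2}-1-\ln\frac{\lambda_j}{\sigma^2}\Big).$$

**Fact B3 (Log-concave measures).** Marginals of log-concave functions are log-concave (Prékopa's theorem). An isotropic log-concave real variable satisfies $\Pr(|Z|>t)\le e^{1-t}$ (Lovász and Vempala, 2007). There is an absolute constant $B$ such that every isotropic log-concave density on $\mathbb R^r$ is at most $B^r$ (Klartag and Lehec, 2025).

**Fact B4 (Functional Santaló inequality of Artstein-Avidan, Klartag and Milman; see Lehec, 2009).** Let $F,F^*\ge0$ be integrable on $\mathbb R^d$, with $F(x)F^*(y)\le e^{-\langle x,y\rangle}$ for all $x,y$. If $F$ has barycenter zero, then $\int F\int F^*\le(2\pi)^d$.
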